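# Skew Symmetry Permits Global Adaptive Regulation of Unknown Revolute Robots with Friction at Every Sampling Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural network (NN) controllers for Euler-Lagrange systems are usually analyzed in continuous time. Their guarantees reach a digital implementation only if sampling is fast enough for the plant and initial state at hand. This paper shows that, for regulation, the skew-symmetry property removes the need for fast sampling. The plant is a smooth, fully actuated robot with revolute joints and unknown inertia, Coriolis, gravity, and friction terms. Its state is measured exactly at the sampling instants, and the torque is held between them. For every sampling period, one adaptive controller brings every such robot with strictly dissipative friction, however weak, from every initial state to any set point. The controller knows only a bound on the gravity torque, exceeds that bound by an arbitrarily small margin, and keeps the speed bounded whatever the network predicts. Without friction, convergence at the sampling instants holds almost surely under an arbitrarily small random clock jitter known one step ahead. Conversely, if skew symmetry may be violated by an arbitrarily small amount, then at no sampling period can a deterministic controller keep all plants bounded.

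## 1 Introduction

Lyapunov-based adaptation allows deep neural networks (DNNs) and kernel models to learn unknown dynamics during closed-loop operation [1], [2]. Physics-informed designs also exploit properties that the plant is known to have. For Euler-Lagrange systems, a central property is the skew symmetry of $\dot M-2C$, which underlies energy-shaping control [3] and power-balance identification [4]. The result in [5] builds it into a DNN adaptation law and reports better function approximation in simulation. Its guarantee is for continuous time and a bounded set of initial conditions. It leaves open whether skew symmetry lets a learning controller achieve anything that would otherwise be impossible.

Digital implementation is a natural setting for this question. Emulation and approximate discretization give semi-global results, in which the admissible sampling period depends on the set of initial conditions [6], [7]. Global results bound the period in terms of the model [8] or shorten it adaptively [9]. For general uncertain systems some restriction is unavoidable. If the unknown drift of a scalar system grows with slope $L$, no sampled-data feedback stabilizes the whole class once the product of $L$ and the period exceeds an absolute constant [10]. Robots appear to be worse, since their Coriolis forces grow quadratically.

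Energy methods address part of the difficulty. A linear virtual spring of stiffness $K$, sampled with period $h$, is passive only if the physical damping exceeds $Kh/2$ [11]. Passivity observers and energy tanks monitor and limit the energy generated by the hold [12]–[14], but such bookkeeping does not by itself produce convergence. Passivity-based sampled-data stabilizers do produce convergence, through an implicit equation that involves the plant model [15]. The closest learning result is [16], which guarantees finitely many mistakes for unknown discrete-time systems. It assumes a compact parametrization and a robust controller for every candidate model.

This paper develops a controller that needs neither a model nor a bound on the sampling period. For smooth, fully actuated revolute robots with exact state samples and a known gravity bound, four results are proved.

1. The speed obeys a bound that is independent of the network and of the Coriolis and friction terms (Theorem 1).
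2. Global asymptotic regulation holds at every period for which the plant has no oscillation hidden between samples. Strictly dissipative friction ensures this at all periods. With a slightly jittered clock no such condition is needed, and the sampled errors converge almost surely (Theorem 2).
3. With a periodic clock and no hidden oscillation, sufficiently slow trajectories are tracked with an adjustable error at the samples, even under small persistent prediction errors (Theorem 3).
4. If arbitrarily small violations of skew symmetry are admitted, every deterministic controller fails on some plant, at every period. That plant can be regulated, with unrestricted torque, when it is known (Theorem 4).

Several ingredients are borrowed. Exact energy accounting from position samples is from [13]. Evaluating the feedback at the next sample follows [15] and implicit sliding-mode control [17]. Lowering a gain after losses is familiar from coin-betting algorithms [18], and the mistake bound in Lemma 2 is of the kind found in [19], [20]. The new step is to let the measured work decide how much authority the network receives. This confines the state to a compact set before anything has been learned. On that set the total prediction error is finite, and so is the energy that the errors can inject.

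## 2 Problem Formulation

### 2.1 Notation and Preliminaries

The Euclidean norm is denoted by $\|\cdot\|$. For $y\in\mathbb R^n$, let
$$\operatorname{sat}(y)\triangleq \frac{y}{\max\{1,\|y\|\}},\qquad \psi(y)\triangleq y^\top\operatorname{sat}(y)=\min\{\|y\|^2,\|y\|\}.$$
The map $\operatorname{sat}$ is 1-Lipschitz. For $\rho,\mu>0$, let
$$W(e,\mu)\triangleq\begin{cases}\rho\,(\|e\|^2+\mu^2)/(2\mu), & \|e\|\le\mu,\\ \rho\|e\|, & \|e\|>\mu.\end{cases}$$
In $e$, this function is convex and $\rho$-Lipschitz, with gradient $\rho\operatorname{sat}(e/\mu)$. It is nondecreasing in $\mu$, and
$$\rho\|e\|\le W(e,\mu)\le\rho\max\{\|e\|,\mu\}.\tag{1}$$

### 2.2 Model Dynamics and Control Objective

Consider the Euler-Lagrange system
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)=\tau,\qquad G=\nabla U,\tag{2}$$
with $q,\tau\in\mathbb R^n$. The functions $M,C,U,F$ are unknown and $C^\infty$. The joints are revolute, so $M,C,U$ are $2\pi$-periodic in each component of $q$. No growth condition is imposed on $C$ or $F$.

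**Property 1.** $M(q)$ is symmetric, and $m_1I\preceq M(q)\preceq m_2I$ for unknown constants $m_1,m_2>0$.

**Property 2.** $\xi^\top(\dot M-2C(q,\dot q))\xi=0$ for all $q,\dot q,\xi\in\mathbb R^n$.

**Property 3.** $v^\top F(v)\ge0$ for all $v\in\mathbb R^n$. By continuity, $F(0)=0$.

The friction is called *strictly dissipative* if $v^\top F(v)>0$ for all $v\neq0$. The only quantitative information given to the controller is a constant
$$\rho>\bar g\triangleq\max_q\|G(q)\|.$$
Let $\overline W\triangleq\rho\pi\sqrt n$ and normalize $\min U=0$, so that $0\le U\le\overline W$.

The sampling instants are $t_0=0$ and $t_{k+1}=t_k+h_k$. Two clocks are considered, each with an arbitrary $h>0$.

- The *periodic clock* has $h_k=h$.
- The *jittered clock* draws the $h_k$ independently and uniformly from $\{h,h'\}$, where $h'/h$ is irrational and may be arbitrarily close to 1. The value $h_k$ is known at time $t_k$.

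The largest hold time is denoted by $\bar h$. The controller measures $q_k\triangleq q(t_k)$, including whole turns, and $v_k\triangleq\dot q(t_k)$. It applies a constant torque $\tau_k$ on $[t_k,t_{k+1})$. The resulting displacement is $d_k\triangleq q_{k+1}-q_k$.

Let $H\triangleq\frac12\dot q^\top M\dot q+U$ and $H_k\triangleq H(t_k)$. Property 2 with $\xi=\dot q$ gives $\dot H=\dot q^\top(\tau-F)$. Hence, for $t\in[t_k,t_{k+1}]$,
$$H(t)\le H_k+\tau_k^\top(q(t)-q_k),\tag{3}$$
$$\sqrt{H(t)}\le\sqrt{H_k}+\bar h\|\tau_k\|/\sqrt{2m_1}.\tag{4}$$
In particular, solutions exist for all time. The work $\tau_k^\top d_k$ in (3) is measured exactly, however the robot moves between samples.

For a desired trajectory $q_d$, the tracking error on $[t_k,t_{k+1})$ is
$$e(t)\triangleq q(t)-q_d(t)-2\pi\ell_k,$$
where $\ell_k\in\mathbb Z^n$ discards whole turns and is selected in Section 3.2. Let $e_k\triangleq e(t_k)$ and $\Delta_k\triangleq q_d(t_{k+1})-q_d(t_k)$. The main objective is regulation: for constant $q_d$, ensure $e\to0$ and $\dot q\to0$ from every initial state.

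A motion with $d_k=0$ exchanges no net energy with the actuators. The following assumption, needed only for the periodic clock, excludes persistent motions of this kind.

**Assumption 1 (no hidden oscillation).** Every solution of (2) under a constant torque with $q(kh)=q(0)$ for all integers $k\ge0$ satisfies $\dot q(t)\to0$.

**Lemma 1.** *Consider a solution under a constant torque $\tau$ with $q(kh)=q(0)$ for all integers $k\ge0$.*

*(a) If $\dot q\to0$, then $\tau=G(q(0))$.*

*(b) If the friction is strictly dissipative, then $\dot q\to0$. Assumption 1 then holds for every $h$.*

*(c) If $q(ih+jh')=q(0)$ for all integers $i,j\ge0$, with $h'/h$ irrational, then $\dot q\to0$.*

**Proof.** By (3), $H(kh)\le H(0)$. By (4), the solution is bounded, and hence so are all its derivatives.

(a) Barbalat's lemma gives $\ddot q\to0$. Evaluate (2) at $t=kh$ and let $k\to\infty$.

(b) The work over each period is zero, so $\int_0^\infty\dot q^\top F(\dot q)\,dt\le H(0)$. Barbalat's lemma gives $\dot q^\top F(\dot q)\to0$. Since $\dot q$ is bounded, $\dot q\to0$.

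(c) The multiples of $h'$ are dense modulo $h$, so the gaps in $\{ih+jh'\}$ tend to zero at infinity. Hence $q(t)\to q(0)$, and Barbalat's lemma gives $\dot q\to0$. ∎

### 2.3 Neural Network Model

The displacement satisfies $d_k=f(q_k,v_k,\tau_k,h_k)$, where the unknown map $f$ is smooth and periodic in $q$. A network is used to predict it. At time $t_k$, the network supplies a continuous map $\tau\mapsto\Phi_k(q_k,v_k,\tau)\in\mathbb R^n$, computed from the information available at that time. The prediction and the prediction error are
$$\hat d_k\triangleq\Phi_k(q_k,v_k,\tau_k),\qquad\tilde d_k\triangleq d_k-\hat d_k.$$

**Definition 1.** A predictor is *admissible* if $\sum_k\|\tilde d_k\|<\infty$ along every closed-loop trajectory with bounded speed.

Section 3.3 constructs predictors that are admissible for every plant (2), with no excitation condition.

## 3 Control Development and Adaptive Update Laws

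### 3.1 Control Input

Select any $\beta>0$ and $\mu_0\in(0,1]$. The control input is a solution of
$$\tau_k=-\sigma_k\,\rho\operatorname{sat}\!\Big(\frac{e_k+\hat d_k}{\mu_k}\Big)-\beta_k\operatorname{sat}(\hat d_k),\qquad\hat d_k=\Phi_k(q_k,v_k,\tau_k),\tag{5}$$
where $\sigma_k\in\{0,1\}$, $\beta_k\in(0,\beta]$, and $\mu_k\in(0,\mu_0]$ are defined below. The first term is a spring acting on the predicted next error. The second is a damper acting on the predicted displacement.

The right-hand side maps the ball $\|\tau\|\le\rho+\beta$ continuously into itself, so Brouwer's theorem provides a solution. Any solution may be selected by a causal deterministic rule. It satisfies $\|\tau_k\|\le\rho+\beta$ and
$$\|\tau_k+\sigma_k\rho\operatorname{sat}(e_k/\mu_k)\|\le(\rho/\mu_k+\beta)\|\hat d_k\|.\tag{6}$$

### 3.2 Power-Balance Update Laws

The values $\sigma_k=1$ and $\sigma_k=0$ are called the *spring mode* and the *braking mode*. Set $\sigma_{-1}=0$. The following updates are performed in order at each $t_k$.

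**Turns.** If $\sigma_{k-1}=1$, then $\ell_k=\ell_{k-1}$. Otherwise $\ell_k$ minimizes $\|e_k\|$, so that $\|e_k\|\le\pi\sqrt n$.

**Mode.** Sample $k$ is a *reset* if $\|v_k\|\le1$ and $\|e_k\|\le\pi\sqrt n$. At a reset, $\sigma_k=1$. At any other sample, $\sigma_k=1$ if and only if $\sigma_{k-1}=1$ and
$$A_k+\rho\|e_k\|\le\overline W+1,\qquad A_k\triangleq\sum_{i=j}^{k-1}\tau_i^\top d_i,\tag{7}$$
where $j\le k$ is the latest reset. Thus the spring is released when the measured work is more than it can account for. Note that (7) also holds at resets.

**Damping gain.** If $\sigma_k=1$, then $\beta_k=\beta$. If $\sigma_k=0$ and the current braking phase began at sample $j$, then
$$E_k\triangleq-\sum_{i=j}^{k-1}\operatorname{sat}(\hat d_i)^\top d_i,\qquad\overline E_k\triangleq\max_{j\le i\le k}E_i,\qquad\beta_k\triangleq\frac{\beta}{(1+\overline E_k)^2}.\tag{8}$$
A perfect predictor would make $E_k$ nonincreasing, so $\overline E_k$ records how far the network has acted against its purpose.

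**Spring width.** Sample $k$ is *accurate* if $\|v_k\|<\mu_k$ and $\|e_k\|<\mu_k$. Every accurate sample is a reset. The *constant-width law* is $\mu_k\equiv\mu_0$. The *shrinking-width law* sets $\mu_{k+1}=\mu_k/2$ after an accurate sample and $\mu_{k+1}=\mu_k$ otherwise.

### 3.3 Weight Adaptation Laws

The derivatives of $f$ may grow arbitrarily fast with speed. The samples are therefore sorted into classes according to $(\lfloor\|v_k\|\rfloor,h_k)$, and each class has its own network. Within a class, the input $z_k\triangleq(q_k\bmod2\pi,v_k,\tau_k)$ lies in a known box $\Omega\subset\mathbb R^{3n}$.

**Lemma 2.** *Let $s>12n$ be an integer. Suppose that, in each class, $\Phi_k$ reproduces all earlier data of that class and $\sup_k\|\Phi_k\|_{C^s(\Omega)}<\infty$. Then the predictor is admissible.*

**Proof.** If the speed is bounded, only finitely many classes occur. Fix one class and one component $g_k$ of $f-\Phi_k$. Then $\|g_k\|_{C^s(\Omega)}\le R$ for some $R$, and $g_k(z_i)=0$ for all earlier samples $i$ of the class.

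Suppose that $2L$ samples of the class have $|g_k(z_k)|\ge\epsilon$. The $2L\times2L$ matrix $P\triangleq[g_k(z_i)]$ on these samples is triangular, so $|\det P|\ge\epsilon^{2L}$.

Piecewise Taylor polynomials on a uniform grid give a linear space of dimension at most $L$ that approximates every $g_k$ uniformly within $cRL^{-s/(3n)}$. Here $c$ depends only on $s$ and $\Omega$. Hence $P$ is a matrix of rank at most $L$ plus a matrix whose entries are bounded by $cRL^{-s/(3n)}$. Its $L$ largest singular values are at most $2LR$, and the other $L$ are at most $2cRL^{1-s/(3n)}$. Multiplying these bounds gives
$$\epsilon\le2\sqrt c\,R\,L^{1-s/(6n)}.$$
This bounds the $2L$-th largest of any finite collection of errors. Since $s>12n$, the bound is summable over $L$. ∎

An explicit law is obtained as follows. Let $\varphi(z)$ represent evaluation at $z$ in the Sobolev space $H^r(\mathbb R^{3n})$, with $r>s+3n/2$. Use the kernel network $\Phi_k(z)=\langle\hat\theta,\varphi(z)\rangle$, componentwise, with $\hat\theta$ initialized at zero. After each sample of its class, update
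$$\hat\theta\leftarrow\hat\theta+\frac{\varphi_k^\perp\,\tilde d_k^\top}{\|\varphi_k^\perp\|^2},\tag{9}$$
where $\varphi_k^\perp$ is the component of $\varphi(z_k)$ orthogonal to the earlier features of the class. No update is made if $\varphi_k^\perp=0$. This is the orthogonalized projection algorithm of [21].

Let $\theta^*$ be any $H^r$ extension of $f|_\Omega$. By induction, $\hat\theta$ is the orthogonal projection of $\theta^*$ onto the span of the stored features. It therefore reproduces the data and satisfies $\|\hat\theta\|\le\|\theta^*\|$. By the Sobolev embedding and Lemma 2, (9) is admissible.

**Remark 1.** Lemma 2 also covers networks whose inner weights are trained. Tanh networks of unrestricted width form a dense linear subspace of $C^s(\Omega)$ [22, Thm. 4.1]. Hence $f$ is a $C^s$ limit of such networks that interpolate any given finite data set. Selecting an interpolant whose $C^s$ norm is within 1 of the infimum is therefore admissible.

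## 4 Stability Analysis

Let $W_k\triangleq W(e_k,\mu_k)$ and $\varepsilon_k\triangleq(2\rho+\beta)\|\tilde d_k\|+\rho\|\Delta_k\|$. In either mode,
$$-\operatorname{sat}(\hat d_k)^\top d_k\le-\psi(\hat d_k)+\|\tilde d_k\|.\tag{10}$$

**Lemma 3.** *If $\sigma_k=1$, then*
$$\tau_k^\top d_k+W_{k+1}-W_k\le-\beta\psi(\hat d_k)+\varepsilon_k.\tag{11}$$

**Proof.** Let $p\triangleq\rho\operatorname{sat}((e_k+\hat d_k)/\mu_k)$. Convexity gives $-p^\top\hat d_k\le W_k-W(e_k+\hat d_k,\mu_k)$. Since $e_{k+1}=e_k+\hat d_k+\tilde d_k-\Delta_k$ and $\mu_{k+1}\le\mu_k$,
$$W_{k+1}\le W(e_k+\hat d_k,\mu_k)+\rho\|\tilde d_k\|+\rho\|\Delta_k\|.$$
Add these two inequalities, the bound $-p^\top\tilde d_k\le\rho\|\tilde d_k\|$, and $\beta$ times (10). ∎

At a reset $j$, (1) gives $W_j\le\overline W$. If $\sigma_i=1$ for $j\le i<k$, summing (11) yields
$$\sum_{i=j}^{k-1}\tau_i^\top d_i+\rho\|e_k\|\le\overline W+\sum_{i=j}^{k-1}\varepsilon_i.\tag{12}$$
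Consider the candidate Lyapunov function $V_k\triangleq H_k-U(q_d(t_k))+W_k$. Since $U$ is periodic and $\bar g$-Lipschitz,
$$V_k\ge\tfrac12m_1\|v_k\|^2+(\rho-\bar g)\|e_k\|.\tag{13}$$
By (3) and (11), whenever $\sigma_k=1$,
$$V_{k+1}-V_k\le-\beta\psi(\hat d_k)+2\varepsilon_k.\tag{14}$$

### 4.1 Boundedness

**Theorem 1.** *Consider the system in (2) with Properties 1–3, the controller in (5), and the update laws of Section 3.2, with $\rho>\bar g$. For either clock, any desired trajectory, and any predictor, $\sup_t\|\dot q(t)\|$ is bounded by a constant that depends only on $n,m_1,m_2,\rho,\beta,\bar h$, and $\|\dot q(0)\|$.*

**Proof.** At a reset, $H\le m_2/2+\overline W$. By (3) and (7), every sample with $\sigma_k=1$ has
$$H_k+\rho\|e_k\|\le m_2/2+2\overline W+1.\tag{15}$$
By (4), the energy is then bounded throughout the spring mode. A braking phase starts either at $t_0$ or one period after a sample in the spring mode. Its initial energy is therefore at most a constant $H^*$ with the stated dependence.

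Consider a braking phase starting at sample $j$. Let $t\in[t_k,t_{k+1}]$ belong to this phase, and let $\bar v\triangleq\max_{[t_j,t]}\|\dot q\|$. Define $Y_i\triangleq\overline E_i-E_i\ge0$ and $b_i\triangleq\overline E_{i+1}-\overline E_i$. For $j\le i<k$, $0\le b_i\le\|d_i\|\le\bar h\bar v$.

The gain changes only when $Y_{i+1}=0$, so $\beta_iY_{i+1}=\beta_{i+1}Y_{i+1}$. Together with $Y_j=0$, this gives a discrete form of the Azéma-Yor identity [23]:
$$\sum_{i=j}^{k-1}\tau_i^\top d_i=\sum_{i=j}^{k-1}\beta_i(E_{i+1}-E_i)=\sum_{i=j}^{k-1}\beta_ib_i-\beta_kY_k.$$
Since $1+\overline E_{i+1}\le(1+b_i)(1+\overline E_i)$,
$$\beta_ib_i\le\beta(1+b_i)\Big(\frac1{1+\overline E_i}-\frac1{1+\overline E_{i+1}}\Big).$$
The work over the completed periods is thus at most $\beta(1+\bar h\bar v)$. The work on $[t_k,t]$ is at most $\beta\bar h\bar v$. Hence $H(t)\le H^*+\beta(1+2\bar h\bar v)$, and the same bound holds at all earlier times of the phase. Therefore
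$$\tfrac12m_1\bar v^2\le H^*+\beta(1+2\bar h\bar v),$$
which bounds $\bar v$ independently of $t$. ∎

### 4.2 Regulation

By Theorem 1, the sequence $y_k\triangleq(q_k\bmod2\pi,v_k,\tau_{k-1})$, with its first component on the torus, has a nonempty compact set of limit points. Denote this set by $\Lambda$.

**Lemma 4.** *For the periodic clock under Assumption 1, and almost surely for the jittered clock, the following implication holds. If $d_k\to0$ and $\tau_k-\tau_{k-1}\to0$, then every $(q^*,v^*,\tau^*)\in\Lambda$ satisfies $\tau^*=G(q^*)$ and $(q^*,0,\tau^*)\in\Lambda$.*

**Proof.** First, for each $y\in\Lambda$ and each possible hold time $a$, there is a subsequence with $y_k\to y$ and $h_k=a$. This is immediate for the periodic clock.

For the jittered clock, let $O$ belong to a countable base of open sets. Given $h_0,\dots,h_{k-1}$, the event $\{y_k\in O,\ h_k=a\}$ has probability $\frac12\mathbf 1\{y_k\in O\}$. Lévy's Borel-Cantelli lemma [24, Thm. 12.15] states that, almost surely, adapted events occur infinitely often if their conditional probabilities have an infinite sum. Applying it to the countably many pairs $(O,a)$ proves the claim.

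Now take $y=(q^*,v^*,\tau^*)\in\Lambda$, and let $\gamma$ be the solution starting at $(q^*,v^*)$ under the constant torque $\tau^*$. Along the subsequence above, $\tau_k\to\tau^*$. Continuous dependence and $d_k\to0$ give $\gamma(a)=\gamma(0)$ and $(q^*,\dot\gamma(a),\tau^*)\in\Lambda$.

Iterating, both statements hold at every finite sum of hold times. Assumption 1 or Lemma 1(c) gives $\dot\gamma\to0$. Then $\tau^*=G(q^*)$ by Lemma 1(a), and $(q^*,0,\tau^*)\in\Lambda$ because $\Lambda$ is closed. ∎

The following theorem is the main result.

**Theorem 2.** *Consider the closed loop of Theorem 1 with constant $q_d$ and an admissible predictor, such as (9). Let $h>0$ and the initial state be arbitrary. Suppose that either*

- *the clock is periodic and Assumption 1 holds, as it does for strictly dissipative friction, or*
- *the clock is jittered, in which case the conclusions hold almost surely.*

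*Then $\sigma_k=1$ for all large $k$, and the following statements hold.*

*(a) Under the constant-width law, $\dot q(t)\to0$ and $\limsup_{t\to\infty}\|e(t)\|<\mu_0$.*

*(b) Under the shrinking-width law, $e_k\to0$ and $v_k\to0$. If the clock is periodic, then also $e(t)\to0$, $\dot q(t)\to0$, and $\tau(t)\to G(q_d)$.*

**Proof.** By Theorem 1 and admissibility, $\sum_k\|\tilde d_k\|<\infty$. Since $\Delta_k=0$, also $\sum_k\varepsilon_k<\infty$.

*Switching stops.* Suppose that the spring is released at sample $k$, and let $j$ be the latest reset. Since (7) fails, (12) gives $\sum_{i=j}^{k-1}\varepsilon_i>1$. These index ranges are disjoint for different releases. There are thus finitely many releases, and $\sigma_k$ is eventually constant.

*Braking ends.* Suppose that $\sigma_k=0$ for all large $k$. By (10), $\overline E_k$ is bounded, so $\beta_k\ge\underline\beta$ for some $\underline\beta>0$. By (3) and (10),
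$$H_{k+1}-H_k\le-\underline\beta\,\psi(\hat d_k)+\beta\|\tilde d_k\|.$$
Since $H\ge0$, it follows that $\hat d_k\to0$. Hence $d_k\to0$ and $\tau_k\to0$, and Lemma 4 gives $\liminf\|v_k\|=0$. In the braking mode $\|e_k\|\le\pi\sqrt n$, so a reset occurs, which is a contradiction.

Thus $\sigma_k=1$ and $\ell_k$ is constant for all large $k$. By (13) and (14), $V_k$ converges and $\hat d_k\to0$. Hence $d_k\to0$.

*Constant width.* Suppose that $\mu_k$ is eventually equal to some $\mu$. By (6) and $e_{k+1}-e_k=d_k\to0$, it follows that $\tau_k-\tau_{k-1}\to0$. Lemma 4 gives $\limsup\|\tau_k\|\le\bar g$. Then (6) gives
$$\limsup_{k\to\infty}\|e_k\|\le\mu\bar g/\rho<\mu.$$
Since $\mu<\pi$, for large $k$ the value $V_k$ is a fixed continuous function of $(q_k\bmod2\pi,v_k)$. As $V_k$ converges, this function is constant on $\Lambda$. Comparing its values at $(q^*,v^*)$ and $(q^*,0)$ shows that $v^*=0$.

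Every point of $\Lambda$ is therefore an equilibrium together with its holding torque. Continuous dependence over one period proves (a). In particular, all late samples are accurate.

*Shrinking width.* By the previous step, $\mu_k$ cannot be eventually constant under this law. Hence there are infinitely many accurate samples, and $\mu_k\to0$. At an accurate sample, (1) gives
$$V_k\le\tfrac12m_2\mu_k^2+2\rho\mu_k.\tag{16}$$
Since $V_k$ converges, its limit is zero. By (13), $e_k\to0$ and $v_k\to0$.

Finally, let the clock be periodic and let $\tau^*$ be a limit point of $\tau_k$. The solution starting at $(q_d,0)$ under $\tau^*$ returns to $(q_d,0)$ at time $h$ with zero displacement. It is periodic, and hence constant by Assumption 1. Thus $\tau^*=G(q_d)$, so $\tau_k\to G(q_d)$. Continuous dependence gives convergence between the samples. ∎

**Remark 2.** A torque of norm $\bar g$ is needed merely to hold the worst set point. The bound $\rho+\beta$ can be arbitrarily close to this value. The set point may be open-loop unstable, and $h$ may be far longer than every time constant of the robot.

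**Remark 3.** Under the hypotheses of Theorem 2, the braking mode reaches $\|\dot q\|\le1$ in finite time from every state. It can therefore precede any sampled-data controller that works for initial speeds at most 1, and the combination works globally.

### 4.3 Tracking with an Imperfect Network

For moving references and persistent prediction errors, a uniform version of Lemma 4 is used.

**Lemma 5.** *Let the clock be periodic, let Assumption 1 hold, and let $\mu_k\equiv\mu$. For every $R>0$ there are $N\in\mathbb N$ and $\eta\in(0,1]$, independent of the predictor and the reference, with the following property. Suppose that on $N$ consecutive samples the mode is constant, no sample is accurate, $\|v_i\|\le R$, $\|\tilde d_i\|\le\eta$, and $\sigma_i\|\Delta_i\|\le\eta$. Then $\psi(\hat d_i)>\eta^2$ for one of these samples.*

**Proof.** Otherwise there are such windows with $N\to\infty$, $\eta\to0$, and $\|\hat d_i\|\le\eta$ throughout. In these windows $d_i=O(\eta)$. By (6), consecutive torques differ by $O(\eta)$.

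Pass to a subsequence with a common mode, along which the first state (modulo $2\pi$) and the first torque converge. The limit is a solution $\gamma$ under a constant torque $\tau^*$, with $\gamma(ih)=\gamma(0)$ for all $i$. By Assumption 1 and Lemma 1(a), $\|\tau^*\|\le\bar g<\rho$, and $\|\dot\gamma(ih)\|<\mu$ for some $i\ge1$.

Far enough along the subsequence, the corresponding sample has speed less than $\mu$. In the spring mode, (6) shows that its error is less than $\mu$, so it is accurate. In the braking mode, it is a reset. Both cases are contradictions. ∎

**Theorem 3.** *Consider the closed loop of Theorem 1 with the periodic clock, Assumption 1, and $\mu_k\equiv\mu$. There is $\nu>0$, independent of the initial state and the predictor, and for each initial state there is $\delta>0$, such that the following holds. If $\|\dot q_d\|\le\nu$ and $\limsup_k\|\tilde d_k\|<\delta$, then for all large $k$, $\sigma_k=1$ and*
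$$\tfrac12m_1\|v_k\|^2+(\rho-\bar g)\|e_k\|\le\tfrac12m_2\mu^2+3\rho\mu.\tag{17}$$
*In particular, for such references an admissible predictor achieves (17) from every initial state.*

**Proof.** By (1) and (15), samples in the spring mode have $V_k\le\overline V\triangleq m_2/2+2\overline W+1+\rho$. Their speeds are at most $\sqrt{2\overline V/m_1}$. Take $N,\eta$ from Lemma 5 for this speed.

Choose an integer $L$ and then $\bar\varepsilon>0$ such that
$$\beta L\eta^2>\overline V+1,\qquad2LN\bar\varepsilon\le\min\{1,\rho\mu\}.$$
Choose $\nu>0$ with $\nu h\le\eta$ and $\rho\nu h\le\bar\varepsilon/2$. Next take $N',\eta'$ from Lemma 5 for the speed bound of Theorem 1, and set
$$\delta\triangleq\min\Big\{\eta,\ \frac{\bar\varepsilon}{2(2\rho+\beta)},\ \frac{\eta'^2}{2N'}\Big\}.$$
From some index on, $\|\tilde d_k\|\le\delta$ and $\varepsilon_k\le\bar\varepsilon$. Only such indices are considered below.

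Any $LN$ consecutive samples in the spring mode include an accurate one. Otherwise (14) and Lemma 5 would lower $V$ by at least $\beta L\eta^2-1>\overline V$, contradicting (13).

The braking mode cannot last forever. If it did, (10) and Lemma 5 would lower $E_k$ by at least $\eta'^2/2$ in every $N'$ periods, so $E_k\to-\infty$. The gain $\beta_k$ would then be eventually constant, and (3) would give $H_k\to-\infty$.

These two facts imply that a reset $j$ occurs. By (12) and $LN\bar\varepsilon\le1$, the spring mode persists through sample $j+LN$. One of the samples $j+1,\dots,j+LN$ is therefore accurate, and it is again a reset. By induction, the spring mode persists forever, with accurate samples at most $LN$ periods apart. Between them, $V$ grows by at most $2LN\bar\varepsilon\le\rho\mu$. Combining this with (13) and (16) gives (17). ∎

## 5 Necessity of Skew Symmetry and Examples

Theorem 2 allows $C$ to be any smooth function that is periodic in $q$ and satisfies Property 2. The next theorem shows that, in this generality, the property cannot be replaced by an approximate version.

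**Theorem 4.** *Let $h,\epsilon>0$. Consider any deterministic sampled-data controller with period $h$, with unrestricted memory and torque. There is a smooth plant (2), periodic in $q$, with $n=2$, $M=I$, $G=0$, $F(v)=\epsilon v$, and*
$$|\xi^\top(\dot M-2C)\xi|\le6\epsilon\|\xi\|^2\quad\text{for all }q,\dot q,\xi,$$
*for which the closed loop starting at $q=0$, $\dot q=(1,0)$ has $\|\dot q(t)\|\to\infty$. This plant has no finite escape time. If it is known, it can be brought from any state to rest at any set point, modulo $2\pi$, in four periods.*

**Proof.** Let $J$ be the rotation by $\pi/2$, and let $\mathcal K\triangleq\{(w_1,w_2)\in\mathbb R^2:w_2\le-|w_1|\}$. Take $C=-aI-bJ$, where $a(q,v)$ and $b(q,v)$ are smooth, periodic in $q$, zero for $v\in\mathcal K$, and $|a|<3\epsilon$. The plant is
$$\ddot q=(a-\epsilon)\dot q+bJ\dot q+\tau.\tag{18}$$
It obeys the stated bound. It has no finite escape time because $\dot q^\top J\dot q=0$. States are regarded as points of $\mathbb T^2\times\mathbb R^2$.

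*Construction.* The functions $a,b$ are built inductively, starting from zero. Suppose that the current plant produces a closed-loop state trajectory that is injective on $[0,t_k]$, with image $\Gamma_k$ and $v_k\notin\mathcal K$. This trajectory determines $\tau_k$.

Follow the current plant on $[t_k,t_k+\eta]$. Since $\dot q$ is continuous and nonzero at $t_k$, for small $\eta$ the extended trajectory remains injective and its velocity remains outside $\mathcal K$.

Write $\dot q=\varsigma u$ with $\varsigma=\|\dot q\|$. Continue $u(t)$ and $a(t)$ smoothly to $[t_k,t_{k+1}]$, keeping $u\notin\mathcal K$ and $|a|<3\epsilon$. Arrange that after time $t_k+2\eta$, $a=2\epsilon$ and $u$ is whichever of $(\pm1,0)$ has $\tau_k^\top u\ge0$. Continue $\varsigma$ by
$$\dot\varsigma=(a-\epsilon)\varsigma+\tau_k^\top u,$$
and obtain $q$ by integration. The speed changes by $O(\eta)$ before time $t_k+2\eta$, and $\dot\varsigma\ge\epsilon\varsigma$ afterward. For small $\eta$,
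$$\varsigma>\|v_k\|/2\ \text{ on }[t_k,t_{k+1}],\qquad\varsigma(t_{k+1})>\exp(\epsilon h/2)\|v_k\|.\tag{19}$$

Along a smooth curve with $\dot q\ne0$, equation (18) determines $a(t)$ and $b(t)$ uniquely. The conditions $|a|<3\epsilon$, $\dot q\notin\mathcal K$, and (19) persist under $C^2$-small changes of $q$.

A self-intersection of the state trajectory imposes four equations on two times. The values of $(q,\dot q)$ at distinct times can be varied independently. By transversality, an arbitrarily small smooth change of $q$ on $(t_k+\eta/2,t_{k+1}]$ makes the trajectory injective on $[0,t_{k+1}]$.

The new piece is now an embedded arc. Along it, the required values of $a,b$ differ from the current ones by smooth functions that vanish up to time $t_k+\eta/2$. Extend these differences smoothly off the arc, and cut them off in a thin neighborhood of its remaining part. Choose this neighborhood to avoid $\Gamma_k$, the set $\{v\in\mathcal K\}$, and the set $\{\|v\|\le\|v_k\|/2\}$, and thin enough to preserve $|a|<3\epsilon$. The modified plant reproduces the earlier trajectory and then follows the new arc. This completes the induction step.

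By (19), $\|v_k\|\to\infty$, so each compact set is modified only finitely often. The limiting functions $a,b$ are therefore smooth, and their closed loop has $\|\dot q(t)\|\to\infty$.

*Control of the known plant.* From any state, apply $\tau=(0,-\lambda)$. In the time variable $\lambda t$, the dynamics converge on compact sets to $q'=0$, $v'=(0,-1)$ as $\lambda\to\infty$. For large $\lambda$, the velocity thus enters $\mathcal K$ during the first period. There $\dot v=-\epsilon v+\tau$, so the velocity stays in the convex cone $\mathcal K$.

A suitable torque opposite to $v$ stops the plant at the end of the second period. Two more periods of motion along a ray produce any rest-to-rest displacement in $\mathcal K$. This cone contains every displacement modulo $2\pi$. ∎

**Example 1 (quadratic forces).** The term $b$ in Theorem 4 may grow rapidly with speed. A related obstruction occurs when $C$ is linear in $\dot q$. Consider the scalar plants $\ddot q=\pm\epsilon\dot q^2+\tau$, started at velocity $v_0>\pi\sqrt2/(\epsilon h)$.

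If $\tau_0\ge-\epsilon v_0^2/2$, the plant with the plus sign has $\dot v\ge\epsilon v^2/2$ and escapes by time $2/(\epsilon v_0)<h$. Otherwise, the plant with the minus sign has $\dot v\le-\epsilon(v^2+v_0^2/2)$ and escapes by time $\pi\sqrt2/(\epsilon v_0)<h$. No held torque is safe for both plants.

**Example 2 (the frictionless two-link robot).** A horizontal two-link arm, the type simulated in [5], has $G=0$ and $M=M(q_2)$, with $C$ given by the Christoffel symbols. In this example subscripts denote components. Assumption 1 holds for every $h$ even when $F=0$.

To see this, let $\chi\triangleq q_1+\int_0^{q_2}M_{12}/M_{11}$ and $\kappa\triangleq\det M/M_{11}$. The kinetic energy is $\frac12M_{11}\dot\chi^2+\frac12\kappa\dot q_2^2$. If $q(kh)=q(0)$ for all $k$, Rolle's theorem shows that $\dot\chi$ and $\dot q_2$ each vanish inside every period.

Since $\frac d{dt}(M_{11}\dot\chi)=\tau_1$ is constant, $\tau_1=0$ and $\dot\chi\equiv0$. Then $\frac d{dt}(\sqrt\kappa\,\dot q_2)=\tau_2/\sqrt\kappa$ has constant sign, so $\tau_2=0$ and $\dot q_2\equiv0$. Theorem 2 therefore applies with the periodic clock.

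**Example 3 (Assumption 1 cannot be omitted).** Let $n=2$, $M=I$, $G=F=0$, and $C=(2\pi/h)J$. Properties 1–3 hold. Under the periodic clock, $v_{k+1}=v_k$ for every held torque, so no controller can stop this plant. Under the jittered clock, Theorem 2 applies to it.

## 6 Conclusions

An adaptive controller is developed that globally regulates smooth, fully actuated revolute robots at any sampling period, given a gravity bound and the absence of hidden oscillations. Strictly dissipative friction guarantees the latter. An arbitrarily small clock jitter replaces it if almost sure convergence at the sampling instants suffices. Skew symmetry turns position samples into an exact bound on the stored energy, which keeps the state bounded while the network learns. When arbitrarily small violations of the property are admitted, no deterministic controller works for all plants.

The asymptotic results use exact measurements, a growing memory, and the solution of an $n$-dimensional equation at each sample. No convergence rate is proved, tracking is established only for slow references, and no simulations are reported. Measurement noise and position-only feedback remain open.

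## References

[1] O. S. Patil, D. M. Le, M. L. Greene, and W. E. Dixon, "Lyapunov-derived control and adaptive update laws for inner and outer layer weights of a deep neural network," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[2] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: theory and randomized algorithms," arXiv:2106.03589.

[3] M. Takegaki and S. Arimoto, "A new feedback method for dynamic control of manipulators," *J. Dyn. Syst. Meas. Control*, vol. 103, 1981.

[4] J. G. Romero, R. Ortega, and A. Bobtsov, "Parameter estimation and adaptive control of Euler-Lagrange systems using the power balance equation parameterization," arXiv:2106.08248.

[5] R. G. Hart, W. A. Makumi, R. Kamalapurkar, and W. E. Dixon, "Lyapunov-based physics-informed deep neural networks with skew symmetry considerations," arXiv:2510.21051.

[6] D. S. Laila, D. Nešić, and A. R. Teel, "Open- and closed-loop dissipation inequalities under sampling and controller emulation," *Eur. J. Control*, vol. 8, 2002.

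[7] D. Nešić and A. R. Teel, "A framework for stabilization of nonlinear sampled-data systems based on their approximate discrete-time models," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] I. Karafyllis and C. Kravaris, "Global stability results for systems under sampled-data control," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[9] A. Ilchmann and S. Townley, "Adaptive sampling control of high-gain stabilizable systems," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[10] F. Xue and L. Guo, "On limitations of the sampled-data feedback for nonparametric dynamical systems," *J. Syst. Sci. Complex.*, vol. 15, 2002.

[11] J. E. Colgate and G. G. Schenkel, "Passivity of a class of sampled-data systems: application to haptic interfaces," *J. Robot. Syst.*, vol. 14, 1997.

[12] B. Hannaford and J.-H. Ryu, "Time-domain passivity control of haptic interfaces," *IEEE Trans. Robot. Autom.*, vol. 18, 2002.

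[13] S. Stramigioli, C. Secchi, A. J. van der Schaft, and C. Fantuzzi, "Sampled data systems passivity and discrete port-Hamiltonian systems," *IEEE Trans. Robot.*, vol. 21, 2005.

[14] "Discrete-time energy-tank gating for variable-stiffness and variable-inertia admittance control," arXiv:2612.44872.

[15] S. Monaco, D. Normand-Cyrot, and F. Tiefensee, "Sampled-data stabilization; a PBC approach," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[16] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055.

[17] V. Acary and B. Brogliato, "Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems," *Syst. Control Lett.*, vol. 59, 2010.

[18] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," in *Adv. Neural Inf. Process. Syst.*, 2016.

[19] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Adv. Neural Inf. Process. Syst.*, 2013.

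[20] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constr. Approx.*, vol. 37, 2013.

[21] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[22] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numer.*, vol. 8, 1999.

[23] J. Azéma and M. Yor, "Une solution simple au problème de Skorokhod," in *Séminaire de Probabilités XIII*. Springer, 1979.

[24] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
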